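\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bh}{\mathbf h}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PP}{\mathcal P}

\title{Hybrid Systems with Discrete Delays:\\ Which Generalized Solutions Are Produced by Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized solutions of a hybrid system without memory are the limits of its solutions under vanishing measurement noise. We show that this principle fails in the framework of Liu and Teel for hybrid systems with memory, and we determine what replaces it. We consider finitely many exact discrete delays, continuous flow and jump maps, closed flow and jump sets that depend on the current state, and arcs without simultaneous jumps. When a delay points at an earlier jump, a generalized solution may read the value on either side of that jump. These choices orient a graph. A compact generalized solution is a limit of noisy solutions if and only if the orientation can be taken acyclic. This yields an exact criterion for semiglobal practical robustness of $\KL$ stability under a dwell time.

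We then measure the gap for periodically reset linear systems whose delays enter only the jump map and are multiples of the period. The growth rate of generalized solutions exceeds the growth rate under vanishing jitter by a factor of at most $1+\sqrt2$ per period. For two delays the sharp factor is $\sqrt3$. Gain margins, however, can differ without bound. With delays of up to $m$ periods, the optimal constant in a small-gain theorem is $(2/\pi+o(1))\ln m$ under vanishing jitter, but of order $\sqrt m$ for generalized solutions.
\end{abstract}

\noindent\textbf{Key words.} Hybrid systems, time delay, generalized solutions, Hermes solutions, robust stability, jitter, triangular truncation.

\smallskip
\noindent\textbf{AMS subject classifications.} 34K34, 34A38, 93D09, 93D25.

\section{Introduction}

Robust stability theory for hybrid systems starts by enlarging the data until they are closed and outer semicontinuous. The enlargement creates new solutions, and there is a good reason to accept them: each is a limit of solutions of the original system under vanishing measurement noise. For differential equations this goes back to Hermes \cite{Hermes} and H\'ajek \cite{Hajek}. For hybrid systems without memory it was proved by Sanfelice, Goebel, and Teel \cite{SGT}; see also \cite[Chapter 4]{GST}.

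Liu and Teel \cite{LT} extended generalized solutions to hybrid systems with memory. They compare memories by the distance between their graphs, rather than by the uniform distance, and ask for outer semicontinuity in that topology. A jump map that reads a delayed state must then be set-valued. If the delay points exactly at an earlier jump, the values before and after that jump must both be allowed, as they are in \cite[Example 1]{LTlyap}. This happens at every step of a periodically reset system whose delays are multiples of the period.

This paper asks whether these generalized solutions are still produced by noise and, if not, how much is lost by requiring all of them to be stable. The stability theory built on the framework, such as \cite{LTlyap,RX,WLR}, takes the solution concept as given. We are not aware of earlier work on either question.

Several related effects are known. Small changes of the delays can destabilize a difference equation \cite[Chapter 9]{HVL}. A small desynchronization can destabilize a linear system by changing the order of its updates \cite{KKKK}. Delayed copies of one control cannot be relaxed independently \cite{RV}. There are also stability tests for jitter of a given size, such as \cite{KL,GRU,SL}, which treat it as a perturbation that becomes small with its amplitude. In our setting the effect of jitter does not vanish with its amplitude.

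Our contributions are threefold. They concern systems with exact discrete delays, continuous maps, and closed flow and jump sets in $\R^n$, along arcs without simultaneous jumps.

First, we characterize the limits of noisy solutions. The choices made by a generalized solution orient a graph on its jumps, and directed cycles are the only obstruction (Theorem \ref{thm:real}). The principle of \cite{SGT} therefore survives with one delay and fails with two. Under a dwell time, $\KL$ stability of the acyclic solutions is necessary and sufficient for semiglobal practical robustness (Theorem \ref{thm:KL}).

Second, consider periodically reset linear systems whose delays enter only the jump map and are multiples of the period. Let $\rho_G$ be the growth rate of generalized solutions and $\rho_H$ that of the acyclic ones. We prove that $\rho_G\le(1+\sqrt2)\rho_H$ in every dimension and for any number of delays. For two delays the optimal constant is $\sqrt3$ (Theorem \ref{thm:rate}).

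Third, for the same systems with delays up to $m$, we prove small-gain theorems of optimal order for both classes of solutions (Theorem \ref{thm:gain}). Arbitrarily small jitter costs a factor $(2/\pi+o(1))\ln m$ in gain, whereas outer semicontinuity costs a factor of order $\sqrt m$. For explicit scalar systems, generalized solutions underestimate the gain margin by a factor of order at least $\sqrt m/\ln m$.

Section \ref{sec:pre} introduces the solution concepts and a first example. Sections \ref{sec:real} and \ref{sec:KL} treat realizability and robust stability. Sections \ref{sec:rate} and \ref{sec:gain} treat growth rates and gains. Two inequalities are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsubsection*{Notation} The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball. The distance to a set $\W$ is $|\cdot|_\W$. Functions of class $\KL$ are taken to be continuous. We write $\iota=\sqrt{-1}$.

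\subsection{Hybrid systems with discrete delays}

We use the hybrid arcs with memory of \cite{LT}. The domain of such an arc $x$ is a union of sets $I^j\times\{j\}$, where $j$ runs over consecutive integers, the $I^j$ are consecutive intervals, and $0\in I^0$. Each $x(\cdot,j)$ is locally absolutely continuous. The common endpoint of $I^{k-1}$ and $I^k$ is $t_k$, and the passage from $(t_k,k-1)$ to $(t_k,k)$ is called \emph{jump $k$}. The restriction of $x$ to $t\le0$, $j\le0$ is its \emph{memory part}. The points of the domain with $t\ge0$, $j\ge0$ form $\dom_{\ge0}x$.

Fix delays $0<h_1<\dots<h_r=h$.

\begin{defn}
An arc is \emph{simple} if distinct jumps occur at distinct times, and its memory part has compact domain, is Lipschitz on each interval, and starts at a time less than $-h$. An arc is \emph{compact} if its domain is compact.
\end{defn}

All arcs in this paper are simple. As in the examples of \cite{LT}, a delayed state is read at the largest available jump index:
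\[
x[s]:=x\big(s,\max\{j:(s,j)\in\dom x\}\big),\qquad x[t-\bh]:=(x[t-h_1],\dots,x[t-h_r]).
\]
Let $C,D\subseteq\R^n$ be closed and let $f,g:\R^{n(r+1)}\to\R^n$ be continuous. We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x,x[t-\bh]),\quad x\in C;\qquad\qquad x^+=g(x,x[t-\bh]),\quad x\in D.
\end{equation}
In the notation of \cite{LT}, its jump set is $\{\varphi:\varphi(0,0)\in D\}$ and its jump map is $\G(\varphi)=g(\varphi(0,0),\varphi[-\bh])$. The flow data are analogous. The memory size $\Delta$ only has to cover the delays. For instance, $\Delta\ge h+h/d+2$ suffices if jumps are at least $d$ apart. We therefore state all conditions directly in terms of $x$.

\subsection{Convergence and time changes}

Two arcs $x,z$ are \emph{$\eps$-close} if for each $(t,j)\in\dom x$ there is $(s,j)\in\dom z$ with $|t-s|\le\eps$ and $|x(t,j)-z(s,j)|\le\eps$, and vice versa. For compact arcs, $x_\nu\to x$ means that $x_\nu$ and $x$ are $\eps_\nu$-close with $\eps_\nu\to0$. For uniformly bounded graphs this is graphical convergence. It implies that the endpoints of each interval converge, and that
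\begin{equation}\label{eq:conv}
x_\nu(s_\nu,j)\to x(s,j)\quad\text{whenever }(s_\nu,j)\in\dom x_\nu\text{ and }s_\nu\to s.
\end{equation}

Let $x$ be compact, and assign a real number $\theta_k$ to each jump, with $\theta_k=0$ if $t_k=0$. Choose a bounded Lipschitz function $\vartheta$ on $\R$ with $\vartheta(0)=0$ and $\vartheta(t_k)=\theta_k$. For small $\eta>0$, define
\begin{equation}\label{eq:warp}
w_\eta(t):=t+\eta\vartheta(t),\qquad x^\eta(w_\eta(t),j):=x(t,j).
\end{equation}
Then $x^\eta$ is a compact simple arc with jump times $t_k+\eta\theta_k$, and $x^\eta\to x$ as $\eta\to0$.

\subsection{Generalized solutions and noisy solutions}

\begin{prop}\label{prop:hull}
For a simple memory arc $\varphi$, the set of limits of $\G(\varphi_\nu)$ along sequences $\varphi_\nu\to\varphi$ is
\[
\widehat\G(\varphi)=\big\{g\big(\varphi(0,0),\varphi(-h_1,\ell_1),\dots,\varphi(-h_r,\ell_r)\big):\ (-h_i,\ell_i)\in\dom\varphi\big\}.
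\]
Each limit is attained along a uniformly Lipschitz sequence with $\varphi_\nu(0,0)=\varphi(0,0)$ and the same oldest domain point as $\varphi$.
\end{prop}

\begin{proof}
Along a subsequence, the jump indices used in $\varphi_\nu[-\bh]$ are constant. By \eqref{eq:conv}, every limit lies in $\widehat\G(\varphi)$. Conversely, fix $\ell_1,\dots,\ell_r$. If jump $l$ occurs at $-h_i$, put $\theta_l=-1$ when $\ell_i=l$ and $\theta_l=1$ when $\ell_i=l-1$. Let $\vartheta$ vanish at all other jumps and at the starting time, and apply \eqref{eq:warp}.
\end{proof}

Thus any enlargement of $\G$ that satisfies the outer semicontinuity condition (A3) of \cite{LT} contains $\widehat\G$ on the simple arcs of the jump set. The corresponding enlargement of the flow map acts at only countably many times along an arc, so it has no effect. This leads to the following definition.

\begin{defn}\label{def:gen}
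A simple arc $x$ is a \emph{generalized solution} of \eqref{eq:sys} if:
\begin{enumerate}[(S1)]
\item for all $j\ge0$ and almost all $t\ge0$ in $I^j$, we have $x(t,j)\in C$ and $\dot x(t,j)=f(x(t,j),x[t-\bh])$;
\item for each jump $k\ge1$, we have $x(t_k,k-1)\in D$ and there are indices $\ell_{k,i}$ such that
\[
x(t_k,k)=g\big(x(t_k,k-1),x(t_k-h_1,\ell_{k,1}),\dots,x(t_k-h_r,\ell_{k,r})\big).
\]
\end{enumerate}
Any family $\ell=(\ell_{k,i})$ for which (S2) holds is a \emph{reading} of $x$.
\end{defn}

We omit the condition $x(0,0)\in C\cup D$, which is automatic once the arc flows or jumps.

\begin{defn}\label{def:noise}
A simple arc $x$ is a \emph{solution with measurement noise} $e:\dom x\to\R^n$ if $z=x+e$ satisfies
\begin{gather*}
z(t,j)\in C,\qquad \dot x(t,j)=f(z(t,j),z[t-\bh]),\\
z(t_k,k-1)\in D,\qquad x(t_k,k)=g(z(t_k,k-1),z[t_k-\bh]).
\end{gather*}
It is an \emph{$\eps$-solution} if
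\begin{gather*}
x(t,j)\in C+\eps\mathbb B,\qquad |\dot x(t,j)-f(x(t,j),x[t-\bh])|\le\eps,\\
x(t_k,k-1)\in D+\eps\mathbb B,\qquad |x(t_k,k)-g(x(t_k,k-1),x[t_k-\bh])|\le\eps.
\end{gather*}
In both cases $t,j,k$ range as in Definition \ref{def:gen}.
\end{defn}

On bounded sets, $f$ and $g$ are uniformly continuous. There, $\eps$-solutions cover small measurement noise, actuator errors, and clock errors. They also cover small perturbations of the memory in the uniform distance, even if these are chosen anew at every evaluation. All these perturbations can move the jump times. They cannot alter the recorded time of a jump that has already occurred.

\begin{ex}\label{ex:scalar}
Let $\dot\xi=0$ and $\dot\tau=1$ for $\tau\in[0,1]$. When $\tau=1$, let $\tau^+=0$ and
\[
\xi^+=-\tfrac13\big(\xi+\xi[t-1]+\xi[t-2]\big).
\]
Write $v_k$ for the value of $\xi$ after jump $k$. Reading after the jump at delay $1$, and before the jump at delay $2$, gives $v_k=-\frac13(2v_{k-1}+v_{k-3})$. So $v_k=(-1)^k$ is a generalized solution.

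Now let the jumps occur at any times with $|t_{k+1}-t_k-1|<1/3$. Then $\xi[t_k-i]$ equals $v_{k-i}$ if $t_k-t_{k-i}\ge i$, and $v_{k-i-1}$ otherwise. We claim that, after the first few jumps,
\[
|v_k|\le\tfrac{26}{27}\max_{1\le i\le5}|v_{k-i}|.
\]
Normalize the maximum to $1$ and suppose, by symmetry, that $v_k>26/27$. The three values read at jump $k$, including $v_{k-1}$, are then below $-8/9$. Hence those read at jump $k-1$, including $v_{k-2}$, exceed $2/3$. Hence those read at jump $k-2$, including $v_{k-3}$, are negative. Jump $k$ cannot have read $v_{k-2}$, so $t_k-t_{k-1}\ge1$ and $t_k-t_{k-2}<2$. Jump $k-1$ cannot have read $v_{k-3}$, so $t_{k-1}-t_{k-2}\ge1$. These three inequalities are incompatible.

The system thus decays exponentially under all such timing errors, although it has a generalized solution that oscillates forever.
\end{ex}

\section{Realizability of generalized solutions}\label{sec:real}

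The three inequalities in Example \ref{ex:scalar} form a cycle. We show that cycles are the only obstruction.

\begin{defn}
Let $\ell$ be a reading of a generalized solution $x$. Its \emph{graph} has the jumps of $x$ as vertices. Whenever $k\ge1$ and $t_k-t_l=h_i$, it has the edge
\[
l\to k\quad\text{if }\ell_{k,i}=l,\qquad\qquad k\to l\quad\text{if }\ell_{k,i}=l-1.
\]
We call $x$ \emph{acyclic} if it has a reading whose graph contains no directed cycle.
\end{defn}

\begin{thm}\label{thm:real}
For system \eqref{eq:sys} and a compact simple arc $x$, the following are equivalent:
\begin{enumerate}[(a)]
\item $x$ is an acyclic generalized solution;
\item $x$ is a limit of solutions with measurement noise $e_\nu$, where $\sup|e_\nu|\to0$;
\item $x$ is a limit of $\eps_\nu$-solutions, where $\eps_\nu\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{(a) implies (b).} A finite acyclic graph has distinct real labels $\theta_k$ that increase along every edge. At most one jump occurs at time $0$. If there is one, subtract a constant so that its label is $0$. Let $z=x^\eta$ be given by \eqref{eq:warp}, and write $t_k^\eta=t_k+\eta\theta_k$. We claim that, for $k\ge1$,
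\begin{equation}\label{eq:read}
z[t_k^\eta-h_i]\to x(t_k-h_i,\ell_{k,i})\qquad\text{as }\eta\to0.
\end{equation}
If $t_k-h_i$ is not a jump time, it is interior to an interval of $x$, and \eqref{eq:conv} applies. If $t_k-h_i=t_l$, then $I^{l-1}$ and $I^l$ have positive length, and
\[
(t_k^\eta-h_i)-t_l^\eta=\eta(\theta_k-\theta_l).
\]
This is positive if $\ell_{k,i}=l$ and negative if $\ell_{k,i}=l-1$. So for small $\eta$ the value is read at index $\ell_{k,i}$, and \eqref{eq:read} follows.

We let $z$ be the measured signal and construct the true state $y$ on $\dom z$. Put $y=z$ on the memory part, and thereafter
\[
\dot y(t,j)=f(z(t,j),z[t-\bh]),\qquad y(t_k^\eta,k)=g(z(t_k^\eta,k-1),z[t_k^\eta-\bh]).
\]
Since $z$ is a time change of $x$, it lies in $C$ during flows and in $D$ before jumps. Hence $y$ is a solution with measurement noise $e=z-y$. Set $a_0=0$ and $a_j=t_j$ for $j\ge1$. For $(t,j)\in\dom_{\ge0}x$,
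\[
y(w_\eta(t),j)=y(w_\eta(a_j),j)+\int_{a_j}^t f\big(x(s,j),z[w_\eta(s)-\bh]\big)\,w_\eta'(s)\,ds .
\]
The first term equals $x(0,0)$ if $j=0$, and tends to $x(a_j,j)$ by \eqref{eq:read} and (S2) if $j\ge1$. The integrand is bounded and tends to $\dot x(s,j)$ almost everywhere. By dominated convergence, $y(w_\eta(t),j)\to x(t,j)$ uniformly on $\dom x$. Thus $\sup|e|\to0$ and $y\to x$.

\textbf{(b) implies (c).} This follows from uniform continuity of $f$ and $g$ on bounded sets.

\textbf{(c) implies (a).} Let $x_\nu\to x$ be $\eps_\nu$-solutions with jump times $t_k^\nu$. By \eqref{eq:conv}, $x_\nu[t-\bh]\to x[t-\bh]$ for all but finitely many $t$. Integrating the flow inequality over compact subintervals of the interior of $I^j\cap[0,\infty)$, and using dominated convergence and closedness of $C$, we obtain (S1).

Pass to a subsequence along which the index $\ell_{k,i}$ used in $x_\nu[t_k^\nu-h_i]$ does not depend on $\nu$. By \eqref{eq:conv} and closedness of $D$, (S2) holds with this reading. Fix one $\nu$ in the subsequence and set $\theta_k=t_k^\nu-t_k$. Suppose that $k\ge1$ and $t_k-t_l=h_i$. If $\ell_{k,i}=l$, then $t_k^\nu-h_i\ge t_l^\nu$, so $\theta_k\ge\theta_l$. If $\ell_{k,i}=l-1$, then $t_k^\nu-h_i<t_l^\nu$, so $\theta_k<\theta_l$. Since $k>l$, the pair $(\theta_k,k)$ increases strictly in lexicographic order along every edge. There is therefore no directed cycle.
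\end{proof}

\begin{cor}
If $g$ depends on at most one of its delayed arguments, then every compact generalized solution of \eqref{eq:sys} is a limit of solutions with vanishing measurement noise.
\end{cor}

\begin{proof}
The edges that belong to one delay form disjoint paths, so some distinct labels increase along them. The indices belonging to the other delays do not affect (S2). Choose them to agree with the labels.
\end{proof}

\begin{rem}
Exactness of the delays is essential. It holds, for example, when a controller consults a time-stamped buffer at fixed offsets. If each delay has an independent error at each jump, then the signs of the errors can select any reading, and $\widehat\G$ is the appropriate model.
\end{rem}

\section{Robustness of $\KL$ stability}\label{sec:KL}

Let $\W\subseteq\R^n$ be nonempty and compact. Write $\|x\|_0$ for the maximum of $|x|_\W$ over the memory part of $x$. For $b\ge1$, call $x$ \emph{$b$-regular} if its jumps are at least $1/b$ apart, $\|x\|_0\le b$, and its memory part is $b$-Lipschitz and starts no later than $-h-1/b$.

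\begin{thm}\label{thm:KL}
For system \eqref{eq:sys} and $\beta\in\KL$, the following are equivalent:
\begin{enumerate}[(a)]
\item every acyclic generalized solution satisfies $|x(t,j)|_\W\le\beta(\|x\|_0,t+j)$ on $\dom_{\ge0}x$;
\item for all $b\ge1$ and $\delta>0$ there is $\eps>0$ such that every $b$-regular $\eps$-solution satisfies
\begin{equation}\label{eq:pract}
|x(t,j)|_\W\le\beta(\|x\|_0,t+j)+\delta\qquad\text{on }\dom_{\ge0}x.
\end{equation}
\end{enumerate}
\end{thm}

The proof combines Theorem \ref{thm:real} with the compactness and restart argument of \cite[Chapter 7]{GST}, which is also used in \cite{LT}.

\begin{proof}
Assume (b), and truncate an acyclic generalized solution $x$ at $(t,j)$. The arcs $y$ constructed in Theorem \ref{thm:real} are $b$-regular for a fixed $b$. They are $\eps$-solutions with $\eps\to0$, and $\|y\|_0=\|x\|_0$. Passing to the limit in \eqref{eq:pract} and letting $\delta\to0$ gives (a). Now assume (a).

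\smallskip
\textbf{Claim.} For all $b,\delta,T$ there is $\eps\in(0,1]$ such that $b$-regular $\eps$-solutions satisfy \eqref{eq:pract} for $t+j\le T$.

\textbf{Proof of the claim.} Otherwise there are counterexamples $x_\nu$ with $\eps_\nu\to0$. Discard their memory before time $-h-1/b$, which can only lower the right side of \eqref{eq:pract}. Stop each arc at the first point where the left side is at least the right side. The arcs are uniformly bounded before that point, and also at that point because $g$ is continuous. Hence they are uniformly Lipschitz. Their domains are uniformly bounded as well. By the Arzel\`a--Ascoli theorem, applied on each interval, a subsequence converges to a compact simple arc $x$, with $\|x_\nu\|_0\to\|x\|_0$. By Theorem \ref{thm:real}, $x$ is an acyclic generalized solution. It violates (a) at its last point. $\blacksquare$

\smallskip
Fix $b\ge1$ and $\delta\le1$. Choose $b'\ge b$ that bounds $1+|f|$ when all arguments of $f$ are within $b+\beta(b,0)+1$ of $\W$. Over $h+1$ units of ordinary time, $t+j$ increases by at most $L=(h+1)(b+1)+1$. Choose $T_0$ with $\beta(b,T_0)\le\delta/2$. Take $\eps$ from the claim for $b'$, $\delta/2$, and $T=2T_0+L+2$.

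A $b$-regular $\eps$-solution then satisfies \eqref{eq:pract} for $t+j\le T$, and $|x|_\W\le\delta$ for $t+j\in[T_0,T]$. If it continues beyond $T$, restart it at a point with $t'+j'\in[T_0+L+1,T_0+L+2]$, keeping the preceding $h+1$ units of time as memory. The restarted arc is $b'$-regular, its jumps are still $1/b$ apart, and its memory lies within $\delta\le b$ of $\W$. The claim gives $|x|_\W\le\delta$ for $t+j\in[t'+j'+T_0,\,t'+j'+T]$, and this interval meets $[T_0,T]$. By induction, $|x|_\W\le\delta$ whenever $t+j\ge T_0$. This proves (b).
\end{proof}

\section{Growth rates of linear systems}\label{sec:rate}

Let $R$ be a set of $r\ge1$ positive integers and let $m=\max R$. From now on we consider
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot\xi&=A\xi, & \dot\tau&=1, && \tau\in[0,1],\\
\xi^+&=B_0\xi+\sum_{i\in R}B_i\,\xi[t-i],\qquad & \tau^+&=0, && \tau=1,
\end{aligned}
\end{equation}
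with real square matrices of any size. Put $\Phi=e^A$ and $v_k=\xi(t_k,k)$. After discarding the first $m+1$ jumps and renumbering, a generalized solution satisfies
\begin{equation}\label{eq:rec}
v_k=B_0\Phi v_{k-1}+\sum_{i\in R}B_i\big(\sigma_{k,i}v_{k-i}+(1-\sigma_{k,i})\Phi v_{k-i-1}\big),\qquad k\ge1.
\end{equation}
Here $\sigma_{k,i}=1$ if the value after jump $k-i$ is read, and $\sigma_{k,i}=0$ otherwise. With $V_k=(v_k,\dots,v_{k-m})$ and $\sigma_k\in\{0,1\}^R$, we write this as $V_k=M(\sigma_k)V_{k-1}$. Every choice of $V_0$ and $\sigma$ comes from a generalized solution.

A word $\sigma=(\sigma_1,\dots,\sigma_N)$ is \emph{acyclic} if there are distinct labels $\theta_{1-m},\dots,\theta_N$ such that $\sigma_{k,i}=1$ exactly when $\theta_k>\theta_{k-i}$. Define the generalized and Hermes growth rates by
\[
\rho_G=\lim_{N\to\infty}\max_{\sigma}\|M(\sigma_N)\cdots M(\sigma_1)\|^{1/N},\qquad
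\rho_H=\lim_{N\to\infty}\max_{\sigma\text{ acyclic}}\|M(\sigma_N)\cdots M(\sigma_1)\|^{1/N}.
\]
Consecutive subwords of acyclic words are acyclic. By submultiplicativity, both limits exist and equal the infima over $N$. The first is a joint spectral radius, and all solutions of \eqref{eq:rec} decay at a uniform exponential rate exactly when $\rho_G<1$. The second is a constrained joint spectral radius in the sense of \cite{PEDJ}. Clearly $\rho_H\le\rho_G$.

To interpret $\rho_H$, let $\xi$ follow $\dot\xi=A\xi$ between times $t_k$, $k\ge-m$, and apply the jump rule of \eqref{eq:lin} at $t_k$ for $k\ge1$. Call \eqref{eq:lin} \emph{jitter stable} if there are $\delta,c>0$ and $\mu\in(0,1)$ such that $|V_k|\le c\mu^k|V_0|$ whenever $|t_{k+1}-t_k-1|\le\delta$ for all $k$.

\begin{prop}\label{prop:jitter}
System \eqref{eq:lin} is jitter stable if and only if $\rho_H<1$.
\end{prop}

\begin{proof}
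Let $(m+1)\delta<1$, $\theta_k=t_k-k$, and $s=\theta_k-\theta_{k-i}$. Then $|s|\le m\delta$. The value $\xi[t_k-i]$ is $e^{As}v_{k-i}$ if $s\ge0$, and $e^{A(s+t_{k-i}-t_{k-i-1})}v_{k-i-1}$ if $s<0$. Hence $V_k=(M(\sigma_k)+O(\delta))V_{k-1}$ uniformly in $k$, where $\sigma$ is acyclic (break ties between labels by the index).

If $\rho_H<1$, choose $N$ such that all acyclic products of length $N$ have norm at most $1/4$. For small $\delta$ the perturbed products have norm at most $1/2$, which gives jitter stability. Conversely, given an acyclic word with labels $\theta_k$, take $t_k=k+\eta\theta_k$ and let $\eta\to0$. Jitter stability bounds the norm of its product by $c\mu^N$, so $\rho_H\le\mu$.
\end{proof}

With many delays, most words are not acyclic. Nevertheless, the two rates are always comparable.

\begin{thm}\label{thm:rate}
For system \eqref{eq:lin} in any dimension, the following hold.
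\begin{enumerate}[(a)]
\item If $r=1$, then $\rho_G=\rho_H$.
\item If $r=2$, then $\rho_G\le\sqrt3\,\rho_H$. There is a system with $R=\{1,2\}$ and $\xi\in\R^4$ for which $\rho_H=1$ and $\rho_G=\sqrt3$.
\item For every $R$, we have $\rho_G\le(1+\sqrt2)\rho_H$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Upper bounds.} Associate the interval $(l-i,l]$ with the variable $\sigma_{l,i}$. Let $\PP_k$ consist of the vector-valued polynomials in the variables $\sigma_{l,i}$, $1\le l\le k$, in which the variables of each monomial have pairwise disjoint intervals. For $k\le0$, let $\PP_k$ consist of the constants.

Fix $V_0$. In \eqref{eq:rec}, the variable $\sigma_{k,i}$ multiplies only $v_{k-i}$ and $v_{k-i-1}$. By induction, $v_k\in\PP_k$, and so $V_N\in\PP_N$. Lemma \ref{lem:poly} in Appendix \ref{app:poly} gives
\[
\max_\sigma|V_N|\le\lambda^{N+m}\max_{\sigma\text{ acyclic}}|V_N|,
\]
with $\lambda=1$, $\sqrt3$, and $1+\sqrt2$ in the three cases. Maximize over $|V_0|=1$ and take $N$th roots.

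\textbf{Sharpness.} Let $A=\frac\pi2\operatorname{diag}(J,J)$, where $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and let
\[
\xi_1^+=\xi_4-2\xi_2[t-1]-2\xi_1[t-2],\qquad \xi_3^+=\xi_2+2\xi_1[t-1],\qquad \xi_2^+=\xi_4^+=0 .
\]
For $k\ge1$ we have $v_k=(y_k,0,y_k',0)$ and $\Phi v_k=(0,y_k,0,y_k')$. After the first few steps, \eqref{eq:rec} becomes
\[
y_k'=(1+2\sigma_{k,1})y_{k-1},\qquad y_k=y'_{k-1}-2(1-\sigma_{k,1})y_{k-2}-2\sigma_{k,2}y_{k-2}.
\]
Therefore
\[
y_k=\big(2(\sigma_{k-1,1}+\sigma_{k,1}-\sigma_{k,2})-1\big)y_{k-2}.
\]
For an acyclic word, transitivity gives $\sigma_{k-1,1}+\sigma_{k,1}-\sigma_{k,2}\in\{0,1\}$. The factor is then $\pm1$, so $\rho_H\le1$. For the constant choice $\sigma_{k,1}=1$, $\sigma_{k,2}=0$, there is a solution with $y_k=3^{k/2}$, so $\rho_G\ge\sqrt3$. The upper bound forces equality in both.
\end{proof}

Replacing $A$ by $A+(\ln c)I$ and each $B_i$ by $c^iB_i$ multiplies both rates by $c$. Hence a jitter stable system with two delays can have any generalized growth rate in $(0,\sqrt3)$. No jitter stable system \eqref{eq:lin} has $\rho_G\ge1+\sqrt2$.

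\section{Small-gain theorems}\label{sec:gain}

When delays are long, a large change in gain causes only a small change in the growth rate per period. So Theorem \ref{thm:rate} does not control gain margins. Let $R=\{1,\dots,m\}$, where some $B_i$ may vanish, and assume that $B_0\Phi$ has spectral radius less than one. With $z$ standing for the unit delay, put
\[
B(z)=\sum_{i=1}^mB_iz^i,\qquad P_\pm(z)=\tfrac12(I\pm z\Phi)(I-zB_0\Phi)^{-1},
\]
and write $\|P\|_\infty=\max_{|z|=1}\|P(z)\|$. The functions $P_+$ and $P_-$ map the delayed feedback to half the sum and half the difference of the values after and before a jump. Consider the condition
\begin{equation}\label{eq:sg}
\|BP_+\|_\infty+\Lambda\,\|B\|_\infty\|P_-\|_\infty<1 .
\end{equation}
Let $\Lambda_H(m)$ be the infimum of the $\Lambda\ge0$ for which \eqref{eq:sg} implies $\rho_H<1$ for all such systems, in all dimensions. Define $\Lambda_G(m)$ in the same way with $\rho_G$.

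\begin{thm}\label{thm:gain}
For every $m\ge1$ and every even integer $W>m$,
\[
\frac2\pi\ln m-2\ \le\ \Lambda_H(m)\ \le\ \frac{W}{W-m}\cdot\frac2\pi(\ln W+2),
\qquad
\frac{\sqrt m}2-1\ \le\ \Lambda_G(m)\ \le\ \sqrt m .
\]
In particular, $\Lambda_H(m)=\frac2\pi\ln m+O(\ln\ln m)$ as $m\to\infty$. Both lower bounds hold already for scalar $\xi$ with $A=B_0=0$.
\end{thm}

\begin{proof}
\textbf{Upper bounds.} Fix a word $\sigma$ of length $N$. Let $T_\sigma$ be the $N\times N$ block matrix whose $(k,k-i)$ entry is $(2\sigma_{k,i}-1)B_i$ for $1\le i\le m$, and whose other entries vanish. Extend $(v_1,\dots,v_N)$ by zero to $k\le0$, and put $w=(I-zB_0\Phi)v$ on $\{1,\dots,N\}$. For any two vectors $u,u'$ and $s\in\{0,1\}$,
\[
su+(1-s)u'=\tfrac12(u+u')+(2s-1)\tfrac12(u-u').
\]
So \eqref{eq:rec} takes the form
\[
w=BP_+w+T_\sigma P_-w+d.
\]
Here $d$ collects the terms containing $V_0$, and $\|d\|_{\ell^2}\le c_0|V_0|$ with $c_0$ independent of $N$ and $\sigma$.

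Let $\Lambda$ be one of the two asserted upper bounds. By Lemma \ref{lem:schur} in Appendix \ref{app:schur}, $\|T_\sigma\|\le\Lambda\|B\|_\infty$ for every word in the corresponding class. If \eqref{eq:sg} holds, it follows that $\sum_{k=1}^N|V_k|^2\le c|V_0|^2$, with $c\ge1$ independent of $N$ and $\sigma$. Applying this to the tails of $\sigma$ gives $|V_N|^2\le c|V_k|^2$ for all $k\le N$. Summing over $k$ gives $N|V_N|^2\le c^2|V_0|^2$. For $N>c^2$, all products in the class have norm less than one, so the growth rate is less than one. The asymptotic formula follows by taking $W$ close to $m\ln m$.

\smallskip
For the lower bounds, take $\xi$ scalar, $A=B_0=0$, and $B_i=a_i$. Then $\|P_\pm\|_\infty=1$, so \eqref{eq:sg} holds whenever $(1+\Lambda)\|B\|_\infty<1$. A solution in the relevant class that does not decay therefore shows that the optimal constant is at least $1/\|B\|_\infty-1$.

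\smallskip
\textbf{Lower bound for $\Lambda_H$.} We may assume $m\ge3$. Let $Q=\lceil m/2\rceil$, and put
\[
\theta_k=k\bmod Q\in\{0,\dots,Q-1\},\qquad v_k=(-1)^{k+\lfloor k/Q\rfloor}.
\]
Let $\sigma_{k,i}=1$ exactly when $\theta_k\ge\theta_{k-i}$. Breaking ties by the index shows that $\sigma$ is acyclic.

We claim that the value read at jump $k$ with delay $i$ is $v_kv_i$. Put $l=k-i$. If $\theta_k\ge\theta_l$, then $\lfloor k/Q\rfloor=\lfloor l/Q\rfloor+\lfloor i/Q\rfloor$, and the value read is $v_l=v_kv_i$. If $\theta_k<\theta_l$, then $\lfloor k/Q\rfloor=\lfloor l/Q\rfloor+\lfloor i/Q\rfloor+1$. In this case $\theta_l\ne0$, so the value read is $v_{l-1}=-v_l=v_kv_i$. This proves the claim. Consequently, $v$ solves \eqref{eq:rec} as soon as $\sum_ia_iv_i=1$.

Let $S=\sum_{p=1}^{Q-1}(1-p/Q)/p=\sum_{p=2}^Q1/p$. Define
\[
a_{Q+p}=-(-1)^{Q+p}\,\frac{1-|p|/Q}{2Sp}\qquad(0<|p|<Q),
\]
and let all other coefficients vanish. Since $v_{Q+p}=-(-1)^{Q+p}\sgn p$, we have $\sum_ia_iv_i=1$. On the other hand,
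\[
|B(-e^{\iota\omega})|=\frac1S\,\Big|\sum_{p=1}^{Q-1}\Big(1-\frac pQ\Big)\frac{\sin p\omega}{p}\Big|\le\frac\pi{2S},
\]
because the sum is a Fej\'er mean of the function $(\pi-\omega)/2$ on $(0,2\pi)$. As $S\ge\ln Q-\frac12$, we obtain $\Lambda_H(m)\ge 2S/\pi-1\ge\frac2\pi\ln m-2$.

\smallskip
\textbf{Lower bound for $\Lambda_G$.} Let $v_k=(-1)^k$. The two values available at each delay are $v_k$ and $-v_k$. Choosing between them according to the sign of $a_i$ makes $v$ a solution of \eqref{eq:rec} whenever $\sum_i|a_i|=1$. Let $L$ be the power of two with $m/2<L\le m$. The Rudin--Shapiro signs \cite{Rudin} satisfy $|\sum_{i=1}^L\pm z^i|\le\sqrt{2L}$ on $|z|=1$. Taking $a_i=\pm1/L$ with these signs for $i\le L$, and $a_i=0$ otherwise, gives $\|B\|_\infty\le2/\sqrt m$.
\end{proof}

Since $A=0$, the first of these oscillations is an exact solution for the jump times $k+\eta(k\bmod Q)$, for every small $\eta>0$. A sawtooth jitter of arbitrarily small amplitude thus sustains an oscillation in a loop whose gain is at most about $\pi/(2\ln m)$. The second construction separates the two gain margins.

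\begin{cor}
Consider the scalar system \eqref{eq:lin} with $A=B_0=0$ and $B_i=\gamma a_i$, where $a_i$ are the Rudin--Shapiro coefficients above. For every $\gamma>1$ it has an exponentially growing generalized solution. It is jitter stable for
\[
0\le\gamma\le\Big(\frac\pi4-o(1)\Big)\frac{\sqrt m}{\ln m}\qquad(m\to\infty).
\]
\end{cor}

\begin{proof}
Use the constant choices $\sigma_{k,i}=s_i$ from the last construction. Then $v_k=(-\mu)^k$ is a solution if $\gamma\sum_i|a_i|\mu^{-i-1+s_i}=1$. For $\gamma>1$ this equation has a root $\mu>1$. The second assertion follows from Theorem \ref{thm:gain}, Proposition \ref{prop:jitter}, and $\|B\|_\infty\le2\gamma/\sqrt m$.
\end{proof}

\section{Conclusions}

Noise can move each jump only once, whereas a graphical perturbation of the memory can move it anew each time it is read. For systems \eqref{eq:sys} and arcs without simultaneous jumps, the resulting difference is described exactly by directed cycles. For the linear systems \eqref{eq:lin}, admitting cycles changes the growth rate by a bounded factor. It raises the optimal small-gain constant from about $\frac2\pi\ln m$ to order $\sqrt m$.

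We have not determined the best constant in Theorem \ref{thm:rate}(c), which lies between $\sqrt3$ and $1+\sqrt2$. Nor have we treated simultaneous jumps, or flow and jump sets that depend on delayed states.

\appendix

\section{A lemma for Theorem \ref{thm:rate}}\label{app:poly}

For $p\in\PP_N$, let $\|p\|_G$ and $\|p\|_H$ be the maxima of $|p|$ over all words and over acyclic words, respectively. Every acyclic word extends to a longer one, so these quantities do not change when $N$ is increased.

\begin{lem}\label{lem:poly}
Let $\lambda=1$ if $r=1$, $\lambda=\sqrt3$ if $r=2$, and $\lambda=1+\sqrt2$ if $r\ge3$. Then $\|p\|_G\le\lambda^{N+m}\|p\|_H$ for all $N\ge1$ and $p\in\PP_N$.
\end{lem}

\begin{proof}
\textbf{The case $R\ne\{1,2\}$.} Let $K_k$ be the best constant in $\|p\|_G\le K_k\|p\|_H$ on $\PP_k$, so that $K_k=1$ for $k\le0$. For $k\ge1$, disjointness of the intervals allows us to write any $p\in\PP_k$ as
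\[
p=q+\sum_{i\in R}\sigma_{k,i}\,p_i,\qquad q\in\PP_{k-1},\quad p_i\in\PP_{k-i}.
\]
Take any acyclic word of length $k-1$, together with its labels. Placing $\theta_k$ below or above all these labels shows that
\[
\|q\|_H\le\|p\|_H,\qquad \Big\|q+\sum_ip_i\Big\|_H\le\|p\|_H .
\]
Placing $\theta_k$ just below and just above $\theta_{k-i}$ gives two acyclic words that differ only in $\sigma_{k,i}$. Hence $\|p_i\|_H\le2\|p\|_H$. With $a=\min R$, write
\[
p=\Big(q+\sigma_{k,a}\sum_{i\in R}p_i\Big)+\sum_{i\in R\setminus\{a\}}(\sigma_{k,i}-\sigma_{k,a})\,p_i .
\]
This gives $K_k\le K_{k-1}+2\sum_{i\in R\setminus\{a\}}K_{k-i}$. By induction, $K_k\le\lambda^{k+m}$ for all $k\ge1-m$, provided that $\lambda\ge1$ and
\[
\lambda^{-1}+2\sum_{i\in R\setminus\{a\}}\lambda^{-i}\le1 .
\]
For $r=1$ this holds with $\lambda=1$. For $r=2$, $m\ge3$, and $\lambda=\sqrt3$, the left side is at most $5/(3\sqrt3)<1$. For $\lambda=1+\sqrt2$, it is at most $\lambda^{-1}+2\sum_{i\ge2}\lambda^{-i}=1$.

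\smallskip
\textbf{The case $R=\{1,2\}$.} Fix a word $s$ of length $N$. We represent evaluation at $s$ by a signed measure on acyclic words. In terms of the increments $X_k=\theta_k-\theta_{k-1}$, $0\le k\le N$, the variables are
\[
\sigma_{k,1}=\mathbf 1\{X_k>0\},\qquad \sigma_{k,2}=\mathbf 1\{X_{k-1}+X_k>0\}.
\]
For odd $k$, let $\mu_k$ be the unit mass at $c_k=(2s_{k,1}-1)k$. For even $k$, choose a step function $\psi_k:\R\to\{0,1\}$ that equals $1$ near $-\infty$, equals $0$ near $+\infty$, and satisfies
\[
\psi_k(0)=s_{k,1},\qquad \psi_k(-c_{k-1})=s_{k,2},\qquad \psi_k(-c_{k+1})=s_{k+1,2}.
\]
Conditions whose right side is undefined are omitted. The three points are distinct, and we place the discontinuities away from them. A binary sequence of at most five terms that starts with $1$ and ends with $0$ changes value at most three times. So three discontinuities suffice. The measure $\mu_k=-d\psi_k$ has total mass one and total variation at most three. It satisfies $\mu_k((c,\infty))=\psi_k(c)$ at continuity points $c$.

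Let $\mu=\mu_0\otimes\dots\otimes\mu_N$. On its support, no two labels joined by an edge are equal, so every point of the support defines an acyclic word. By construction, $\int\sigma_{k,i}\,d\mu=s_{k,i}$. The variable $\sigma_{k,i}$ depends only on the $X_l$ with $l\in(k-i,k]$. The integral of each monomial in $\PP_N$ therefore factors, and
\[
p(s)=\int p\,d\mu\qquad\text{for all }p\in\PP_N .
\]
The total variation of $\mu$ is at most $3^{N/2+1}=(\sqrt3)^{N+2}$, which proves the bound.
\end{proof}

\section{A lemma for Theorem \ref{thm:gain}}\label{app:schur}

The logarithmic norm of triangular truncation is due to Kwapie\'n and Pe{\l}czy\'nski \cite{KP}, and the cotangent sum below appears in Mathias \cite{Mathias}. We need a version for an arbitrary ordering in which the bandwidth $m$ replaces the matrix size $N$. Part (a) is a standard estimate for Schur multipliers.

\begin{lem}\label{lem:schur}
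Let $T_\sigma$ be as in the proof of Theorem \ref{thm:gain}.
\begin{enumerate}[(a)]
\item For every word, $\|T_\sigma\|\le\sqrt m\,\|B\|_\infty$.
\item For every acyclic word and every even $W>m$,
\[
\|T_\sigma\|\le\frac W{W-m}\cdot\frac2\pi(\ln W+2)\,\|B\|_\infty .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We use the fact that the norm of a finite block Toeplitz matrix is at most the supremum norm of its symbol.

(a) Let $T^\omega$ be the Toeplitz matrix with symbol $B(e^{\iota\omega}z)$, and let $E_k(\omega)=\sum_{i=1}^m(2\sigma_{k,i}-1)e^{-\iota i\omega}$. Then
\[
(T_\sigma y)_k=\frac1{2\pi}\int_0^{2\pi}E_k(\omega)(T^\omega y)_k\,d\omega .
\]
By the Cauchy--Schwarz inequality, $|(T_\sigma y)_k|^2\le\frac m{2\pi}\int_0^{2\pi}|(T^\omega y)_k|^2d\omega$. Summing over $k$ proves (a).

(b) Define
\[
\widetilde B(z)=\sum_{i=1}^m\frac{B_iz^i}{1-i/W}=\sum_{p\ge0}W^{-p}\Big(z\frac d{dz}\Big)^pB(z).
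\]
Bernstein's inequality states that $\|P'\|_\infty\le m\|P\|_\infty$ for scalar polynomials of degree at most $m$. It extends to matrix polynomials by pairing with unit vectors. Hence $\|\widetilde B\|_\infty\le\frac W{W-m}\|B\|_\infty$. Let $\widetilde T_\sigma$ be formed from $\widetilde B$ as $T_\sigma$ is formed from $B$.

Put $\omega_q=(2q-1)\pi/W$ for $1\le q\le W$. For $d\ge1$ we have
\[
\cot(\omega/2)\sin d\omega=\sum_{p=1}^d\big(\cos p\omega+\cos(p-1)\omega\big),
\]
and $\sum_q\cos p\omega_q=0$ for $0<p<W$. Therefore
\begin{equation}\label{eq:sgn}
\sgn d=\frac1W\sum_{q=1}^W\cot(\omega_q/2)\sin d\omega_q\qquad(0<|d|<W).
\end{equation}
Moreover,
\[
\frac1W\sum_{q=1}^W|\cot(\omega_q/2)|\le\frac4\pi\sum_{q=1}^{W/2}\frac1{2q-1}\le\frac2\pi(\ln W+2)=:c_W .
\]

Let $J\subseteq\{1,\dots,N\}$ be an interval of at most $W$ indices, and let $\kappa_k$ be the rank of $\theta_k$ among the labels in $J$. The sign attached to the $(k,l)$ entry of $\widetilde T_\sigma$ is $\sgn(\kappa_k-\kappa_l)$. Multiplying the $(k,l)$ entry of a block matrix $X$ by $\sin((\kappa_k-\kappa_l)\omega)$ produces $(UXU^*-U^*XU)/(2\iota)$, where $U=\operatorname{diag}(e^{\iota\kappa_k\omega}I)$ is unitary. This operation does not increase the norm. By \eqref{eq:sgn}, the $J\times J$ block of $\widetilde T_\sigma$ has norm at most $c_W\|\widetilde B\|_\infty$.

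There are $W$ partitions of $\Z$ into intervals of $W$ consecutive integers. For each, the corresponding block-diagonal part of $\widetilde T_\sigma$ has norm at most $c_W\|\widetilde B\|_\infty$. The indices $k$ and $k-i$ lie in the same interval for exactly $W-i$ of the partitions. The average of these block-diagonal parts is therefore $T_\sigma$, which proves (b).
\end{proof}

\end{document}
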